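# When can one estimator improve every linear projection in high-dimensional regression?

Claude

*Autonomous unpublished manuscript*

**Abstract:** With a fixed design, the least squares estimator of an identifiable projection $a^\top\beta$ is admissible, also when $p>n$. We consider a Gaussian design with unknown covariance and condition only on its row space, which determines what is identifiable. We ask whether a single estimator of $\beta$ can then beat least squares on every identifiable projection at once. The answer depends on the ratio of $d=\min(n,p)$ to $N=\max(n,p)$, and changes at

$$\rho^*=1-2(\sqrt2-1)^{\sqrt2}=0.42495\ldots$$

Above $\rho^*$, an explicit estimator improves every projection for every $\beta$ and every covariance. Its relative gain is at least of order $1/d$ when the signal-to-noise ratio is bounded. Below $\rho^*$, no estimator can guarantee more than an exponentially small gain. In finite samples, James–Stein shrinkage succeeds exactly when $n/2<p<2n$, and no estimator succeeds when $N\ge3d$ and $d\ge4$.

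**MSC 2020 subject classifications:** Primary 62J05, 62C15; secondary 62J07.

**Keywords and phrases:** Linear projections, random design, matrix risk, phase transition.

## 1. Introduction

This work starts from a conclusion of Azriel and Schwartzman (2020). Motivated by a brain imaging study, they consider the model $Y=X\beta+\varepsilon$ with $p>n$ and no sparsity. They estimate an identifiable projection $a^\top\beta$ by the *natural estimator* $a^\top\hat\beta$, where $\hat\beta=(X^\top X)^-X^\top Y$ uses the Moore–Penrose inverse. This estimator is minimax and admissible, and they conclude that linear projections do not call for shrinkage.

As they note, their design is random, and they condition on it because it is ancillary. There is a separate reason to condition on one feature of $X$, its row space $V$: the parameter $a^\top\beta$ is identifiable exactly when $a\in V$. Suppose that we condition on $V$ and on nothing else. Is there one estimator $\tilde\beta$ such that $a^\top\tilde\beta$ beats $a^\top\hat\beta$ for every $a\in V$, every $\beta$ and every covariance of the covariates? Such an estimator would be better under all quadratic losses, and could be reported before the projection of interest is chosen.

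Given $X$, this is impossible, because each $a^\top\hat\beta$ is admissible. Accordingly, Stein's effect is known to disappear when whole mean squared error matrices are compared (Shalabh et al., 2006; De Luca and Magnus, 2021). Matsuda and Strawderman (2020) obtain matrix risk domination for a matrix mean, but each of their projections is itself a vector of dimension at least three.

For random designs, Baranchik (1973) and Takada (1979) improve least squares under prediction loss, which averages over directions. Huber and Leeb (2012) and Zhang and Zhou (2026) contrast conditional and unconditional risks. The closest work is the ancillarity paradox of Brown (1990), who improves the estimator of the intercept when the covariates have known mean. Spiess (2017) similarly improves the estimator of a treatment effect when the treatment is known to be exogenous. Both results single out a target and use prior information on how its regressor relates to the others. Here all projections are treated together, the covariance is arbitrary, and $p$ may exceed $n$. To our knowledge, the question has not been studied even for $p<n$.

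With $d=\min(n,p)$ and $N=\max(n,p)$, the answer is as follows. The first and last rows hold in finite samples, and the middle rows hold for large $d$.

| Ratio $d/N$ | Can every projection be improved at once? |
|---|---|
| above $1/2$ | Yes, by James–Stein shrinkage |
| between $\rho^*$ and $1/2$ | Yes, although James–Stein shrinkage fails |
| between $1/3$ and $\rho^*$ | The guaranteed gain is at most exponentially small |
| at most $1/3$, with $d\ge4$ | No |

Section 2 defines the problem and shows that the cases $p>n$ and $p<n$ are equivalent. Section 3 treats James–Stein shrinkage, and Section 4 treats arbitrary estimators. Section 5 contains final remarks. Auxiliary results and proofs are in the appendices.

## 2. The use of sequential z-scores

### 2.1. Model

Let $Y=X\beta+\varepsilon$. The rows of the $n\times p$ matrix $X$ are i.i.d. $N(0,\Sigma)$, and $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$. The vector $\beta$ and the positive definite matrix $\Sigma$ are unknown and unrestricted. The variance $\sigma^2$ is known, and we set it to one. We assume that

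$$m:=N-d-1\ge1,$$

since otherwise the natural estimator has infinite risk.

An estimator $\tilde\beta$ is a function of $(X,Y)$ with values in the row space $V$. For nonzero $a\in V$, its *relative gain* is

$$\Delta(a,\beta,\Sigma)=1-\frac{E\{(a^\top\tilde\beta-a^\top\beta)^2\mid V\}}{E\{(a^\top\hat\beta-a^\top\beta)^2\mid V\}}.$$

We call $\tilde\beta$ *safe* if $\Delta\ge0$ for all $a,\beta,\Sigma$. All results hold for each fixed value of $V$. When $p<n$ we have $V=\mathbb R^p$, and the risks are unconditional.

### 2.2. Dimension reduction

Let $\Gamma$ be a $p\times d$ matrix whose columns are an orthonormal basis of $V$, chosen as a function of $V$ alone. Put

$$S=\Gamma^\top X^\top X\Gamma,\qquad \beta_V=\Gamma^\top\beta,\qquad \hat\beta_V=\Gamma^\top\hat\beta,\qquad \Sigma_V=(\Gamma^\top\Sigma^{-1}\Gamma)^{-1}.$$

The next proposition follows from the classical Blaschke–Petkantschin formula. We write $\mathcal W_d$ for the Wishart law.

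**Proposition 1.**

*(I) Given $V$, the pair $(S,\hat\beta_V)$ is sufficient, with $S\sim\mathcal W_d(N,\Sigma_V)$ and $\hat\beta_V\mid S\sim N(\beta_V,S^{-1})$.*

*(II) The pair $(\beta_V,\Sigma_V)$ is unrestricted, and $\beta_V^\top\Sigma_V\beta_V\le\beta^\top\Sigma\beta$.*

Thus, given $V$, a regression with $n$ observations and $p>n$ covariates is equivalent to one with $p$ observations and $n$ covariates. We work in this $d$-dimensional model and drop the subscript $V$. By part (II), the lower bounds on $\Delta$ below remain valid with the original signal-to-noise ratio $\beta^\top\Sigma\beta$.

### 2.3. Sequential z-scores

Let $\mathcal G$ be the group of upper triangular matrices with positive diagonal, and write $S=T^\top T$ with $T\in\mathcal G$. Define

$$W=T\hat\beta=T\beta+\xi,$$

where $\xi\sim N(0,I)$ is independent of $T$. The entry $W_k$ is the z-score of the $k$-th covariate adjusted for the preceding ones. When $\Sigma=I$, Bartlett's decomposition says that the entries of $T$ are independent, with $T_{kk}^2\sim\chi^2_{N-k+1}$ and $T_{jk}\sim N(0,1)$ for $j<k$.

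By the Rao–Blackwell theorem, it is enough to consider estimators

$$\tilde\beta=T^{-1}\{W+h(W,T)\}.$$

Let $H=H_h(\beta,\Sigma)$ be the mean squared error matrix of $\hat\beta$, which is $\Sigma^{-1}/m$, minus that of $\tilde\beta$. With $b=T^{-\top}a$,

$$a^\top Ha=-E\{2(b^\top\xi)(b^\top h)+(b^\top h)^2\},\qquad \Delta=\frac{m\,a^\top Ha}{a^\top\Sigma^{-1}a}.\tag{1}$$

For $L\in\mathcal G$, put $h^L(W,T)=h(W,TL)$. A change of variables gives

$$H_{h^L}(\beta,\Sigma)=L\,H_h(L^{-1}\beta,L^\top\Sigma L)\,L^\top.\tag{2}$$

In particular, if $h$ depends only on $W$, its risk can be studied at $\Sigma=I$.

## 3. Comparison to James–Stein

For $c>0$, consider the estimator of James and Stein (1961),

$$\tilde\beta_c=\Big(1-\frac{c}{|X\hat\beta|^2}\Big)\hat\beta .$$

Here $|X\hat\beta|=|W|$, which equals $|Y|$ when $p>n$.

**Theorem 1.** *Let $d\ge3$ and $c^*=2(2d-N)/m$.*

*(I) The estimator $\tilde\beta_c$ is safe iff $c\le c^*$. Hence some $c>0$ gives a safe estimator iff $n/2<p<2n$.*

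*(II) If $0<c\le c^*$, then for all $a,\beta,\Sigma$,*

$$\Delta\ge\frac{m}{N-2}\cdot\frac{c(c^*-c)}{d-2+N\beta^\top\Sigma\beta}.$$

For example, take $n=100$, $p=110$ and $c=10$. Every identifiable projection is improved at every parameter value, and by at least 4% when $\beta^\top\Sigma\beta\le1$.

The reason is geometric. For a strong signal, slight shrinkage helps when the squared cosine between $b=T^{-\top}a$ and the mean $T\beta$ is below $1/2$. For a fixed design, some $a$ makes these two vectors parallel. For a random design no fixed $a$ does so, and the relevant average of the squared cosine is at most $m/(N-2)$.

## 4. Arbitrary estimators

Section 4.1 gives the threshold over all estimators, and Section 4.2 describes an estimator that attains it. Section 4.3 gives a finite-sample admissibility result.

### 4.1. The threshold

Let $r(x)=\sqrt{x^2+(1-x)^2}$, and define $\rho^*$ by

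$$\log\frac1{1-\rho^*}=\int_0^1\frac{dx}{1+r(x)}=\sqrt2\log(1+\sqrt2)-\log2.\tag{3}$$

This is the constant in the abstract.

**Theorem 2.** *Suppose that $d\to\infty$ and $d/N\to\rho\in(0,1]$, with $\rho\ne\rho^*$. There is $c_0>0$ such that the following holds for all large $d$.*

*(I)* (Improvement) *If $\rho>\rho^*$, there is an estimator such that, for all $a,\beta,\Sigma$,*

$$\Delta(a,\beta,\Sigma)\ge\frac{c_0}{d\,(1+\beta^\top\Sigma\beta)}.$$

*(II)* (Impossibility) *If $\rho<\rho^*$, every safe estimator satisfies, for every $\beta$,*

$$\inf_\Sigma\,\sup_a\,\Delta(a,\beta,\Sigma)\le e^{-c_0d}.$$

Part (I) covers the range $0.425<p/n<2.353$. Part (II) places no smoothness or equivariance condition on the estimator.

### 4.2. An estimator that attains the threshold

For $\rho>1/2$, take $\tilde\beta_c$ with $c=c^*/2$. For $\rho^*<\rho\le1/2$, we weight the z-scores according to their position. By (3), there is a unique $\vartheta\in(0,1)$ with

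$$\int_0^1\frac{dx}{1+\vartheta r(x)}=\log\frac1{1-\rho}.$$

On $0\le t\le\rho$, solve

$$(1-t)x'=-1-\vartheta r(x),\qquad (1-t)g'=\frac{\vartheta(2x-1)}{r(x)}\,g,\qquad x(0)=g(0)=1.\tag{4}$$

Then $x$ decreases to $x(\rho)=0$. Define the weights

$$u=g(1-x)\{1+\vartheta/r(x)\},\qquad v=gx\{1+\vartheta/r(x)\}.$$

With $t_k=\rho k/d$ and a small constant $\eta=\eta(\rho)>0$, the estimator is given by

$$h(W)=-\eta\,\frac{D_uW}{W^\top D_vW},\qquad D_u=\operatorname{diag}\{u(t_k)\},\quad D_v=\operatorname{diag}\{v(t_k)+\eta\}.\tag{5}$$

It measures the signal strength mainly from the early z-scores and shrinks mainly the late ones. Any ordering fixed in advance may be used. The idea of improving on fully equivariant rules by ordering the coordinates goes back to the covariance estimator of James and Stein (1961).

### 4.3. Admissibility

When $n$ and $p$ differ by a factor of three, even an exponentially small gain is impossible.

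**Theorem 3.** *If $d\ge4$ and $N\ge3d$, then every safe estimator equals $\hat\beta$ almost surely.*

The dimensions in Azriel and Schwartzman (2020), $(n,p)=(139,81924)$ for the data and $(100,500)$ for the simulations, lie in this range. At these dimensions, any estimator that differs from the natural one loses on some projection at some parameter value.

## 5. Final remarks

The lower bounds on $\Delta$ do not depend on $V$, so they can be averaged over it. They therefore hold for the unconditional risk of estimating $a^\top\Gamma\Gamma^\top\beta$, the identifiable part of $a^\top\beta$, for any $a\in\mathbb R^p$. For $p>n$, Theorems 2(II) and 3 concern the risk given $V$. Directions that depend on $X$ beyond its row space, such as sample eigenvectors, are not covered.

Theorem 2 locates the threshold for gains that are guaranteed over $\Sigma$, and it does not treat $\rho=\rho^*$. For $1/3<\rho<\rho^*$, it does not exclude a safe estimator whose gain is exponentially small, or is appreciable only for some covariances. We conjecture that no such estimator exists for large $d$.

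## Appendix A: Auxiliary results

The first lemma is a form of the cutoff argument of Blyth (1951) and Brown and Hwang (1982).

**Lemma 1.** *Let $0<\kappa<1/2$ and $\Lambda,\delta\ge0$. Let $q\ge0$ be measurable on $(0,\infty)$ with $q(\tau)/\tau$ bounded, and let $U$ be continuously differentiable. Suppose that*

$$U^2\le\Lambda q,\qquad q\le\tau U'-\kappa U+\delta\tau .$$

*Then, for every $R\ge1$,*

$$\int_0^1q(\tau)\tau^{-1-\kappa}\,d\tau\le8\Lambda R^{-\kappa}+8\delta R.$$

The second is a Hunt–Stein reduction; see Bondar and Milnes (1981) for the general method.

**Lemma 2.** *If a safe estimator satisfies $\operatorname{tr}\{\Sigma H(0,\Sigma)\}\ge\gamma$ for all $\Sigma$, then so does some safe estimator whose function $h$ depends only on $W$.*

The third is an integration by parts formula, in the spirit of Haff (1979). Write $\partial_i=\partial/\partial\beta_i$, and use $\wedge,\vee$ for minimum and maximum. For a $d\times d$ matrix function $A(\beta)$, define

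$$(\mathcal EA)_{ik}=(N-1-i)A_{ik}-\sum_j\beta_{i\vee j}\,\partial_{i\wedge j}A_{jk}+1_{i=k}\sum_{j\ge i}A_{jj}+1_{k<i}A_{ki},\tag{6}$$

$$\mathcal DA=\mathcal E(B^\top)-B-(\operatorname{tr}B)I,\qquad\text{where }B=\mathcal EA.\tag{7}$$

Both operators commute with dilations of $\beta$. Below, $\|\cdot\|$ is the operator norm and $(\operatorname{div}A)_i=\sum_j\partial_jA_{ij}$. Matrix inequalities refer to quadratic forms.

**Lemma 3.** *Let $\Sigma=I$, and let the entries of $A$ be polynomials times a Gaussian density. Let $K$ be a symmetric matrix function with*

$$\sup_\beta E\{\|K(T\beta)\|(1+\|T\|+\|T^{-1}\|)^4\}<\infty.$$

*Then*

$$\int E\operatorname{tr}\{K(T\beta)\,TAT^\top\}\,d\beta=\int E\operatorname{tr}\{K(T\beta)\,T^{-\top}(\mathcal DA)T^{-1}\}\,d\beta.$$

The main step in Theorem 2(II) is the following construction. The function $\mathcal DA$ acts as a matrix-valued prior, which weights both $\beta$ and the direction $a$.

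**Proposition 2.** *Suppose that $d/N\to\rho\in(0,\rho^*)$. There are constants $\alpha\in(0,1)$ and $c_1,C>0$ with the following property. For all large $d$, there are a diagonal matrix $G$ with $I\preceq G\preceq CI$, a set $\mathcal T\subset\mathbb R^d$, and a symmetric matrix function*

$$A=\phi\,(\beta\beta^\top+\alpha G)+A_1,$$

*where $\phi$ is the $N(0,G)$ density and $A_1/\phi$ is polynomial, such that*

$$\operatorname{div}A_1=0,\qquad \mathcal DA\succeq4\phi I\ \text{ on }\mathcal T,\qquad \int_{\mathcal T^c}(\|\mathcal DA\|+\phi)\,d\beta\le e^{-c_1d}.$$

## Appendix B: Proofs

### B.1. Proof of Proposition 1

(I) The case $p<n$ is standard, so let $p>n$. The linear Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.1) states the following. In the coordinates $V$ and $X_V=X\Gamma$, Lebesgue measure is a constant times $|\det X_V|^{p-n}\,dX_V\,dV$, where $dV$ is the invariant measure on $n$-dimensional subspaces.

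Given $V$, the density of $X_V$ is therefore proportional to

$$|\det X_V|^{p-n}\exp\{-\operatorname{tr}(\Sigma_V^{-1}X_V^\top X_V)/2\}.$$

The map $X_V\mapsto S=X_V^\top X_V$ sends Lebesgue measure to a multiple of $(\det S)^{-1/2}dS$. Hence $S\sim\mathcal W_n(p,\Sigma_V)$. Since $Y=X_V\beta_V+\varepsilon$, we obtain the law of $\hat\beta_V=X_V^{-1}Y$. Sufficiency follows by factorization.

(II) Matrices $\Sigma$ that are block diagonal with respect to $V\oplus V^\perp$ give every $\Sigma_V$. The matrix $\Sigma^{-1/2}\Gamma\Sigma_V\Gamma^\top\Sigma^{-1/2}$ is an orthogonal projection, so $\Gamma\Sigma_V\Gamma^\top\preceq\Sigma$. □

### B.2. Proof of Theorem 1

The estimator is equivariant under all invertible linear maps. We may therefore take $\Sigma=I$ and $\beta=|\beta|e_1$, so that $T\beta=T_{11}|\beta|e_1$. By (1) and Stein's identity (Stein, 1981),

$$a^\top Ha=c\,E\Big\{\frac{2|b|^2}{|W|^2}-(4+c)\frac{(b^\top W)^2}{|W|^4}\Big\}.$$

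Given $T$, the symmetrized law of $W$ is a mixture of the densities proportional to $w_1^{2\nu}e^{-|w|^2/2}$, where $\nu$ is Poisson with mean $T_{11}^2|\beta|^2/2$. Given $\nu$,

$$E\frac1{|W|^2}=\frac1{d+2\nu-2},\qquad E\frac{WW^\top}{|W|^4}=\frac{I+2\nu e_1e_1^\top}{(d+2\nu)(d+2\nu-2)}.$$

Partition $T$ after its first row and column. Then $b_1=a_1/T_{11}$ and $b_{-1}=T_{22}^{-\top}(a_{-1}-b_1T_{12}^\top)$, with $E(T_{22}^\top T_{22})^{-1}=I/m$. Setting $\omega=m/(N-2)$, we get

$$\psi:=E(|b|^2\mid T_{11})=b_1^2/\omega+|a_{-1}|^2/m.$$

Therefore

$$a^\top Ha=c\,E\Big[\frac1{d+2\nu-2}\Big\{2\psi-(4+c)\frac{\psi+2\nu b_1^2}{d+2\nu}\Big\}\Big].\tag{8}$$

We have $b_1^2\le\omega\psi$. Also $1\le\omega d$, because $(d-1)(m-1)\ge0$. The expression in braces is thus at least $\{2-(4+c)\omega\}\psi=\omega(c^*-c)\psi$. Moreover,

$$E\frac{\psi}{d+2\nu-2}\ge E\frac{\psi}{d-2+T_{11}^2|\beta|^2}\ge\frac{E\psi}{d-2+N|\beta|^2}.\tag{9}$$

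Both steps use Jensen's inequality. The second also uses the nonnegative covariance of two nonincreasing functions of $T_{11}$. Since $E\psi$ is the risk of the natural estimator, this proves (II) and the sufficiency in (I).

Now let $c>c^*$ and $a=e_1$, so that $b_1^2=\omega\psi$. The expression in braces in (8), divided by $\psi$, is bounded and tends to $\omega(c^*-c)<0$ as $\nu\to\infty$. For fixed $\nu_0$, as $|\beta|\to\infty$,

$$E(\psi\,1_{\nu\le\nu_0})\le C\,E\big(T_{11}^{-2}e^{-T_{11}^2|\beta|^2/4}\big)=O(|\beta|^{2-N}).$$

Since $N\ge5$, this is negligible compared with (9). Hence (8) is negative for large $|\beta|$. □

### B.3. Proof of Theorem 2

We first verify (3). By symmetry and the substitution $y=2x-1$, the integral equals $\int_0^1(2-\sqrt{2+2y^2})/(1-y^2)\,dy$. An antiderivative is

$$\sqrt2\operatorname{arsinh}y+2\log\frac{1+y}{\sqrt{1+y^2}+\sqrt2\,y}.$$

**Part (I).** For $\rho>1/2$, apply Theorem 1 with $c=c^*/2$. Otherwise use (5), and take $\Sigma=I$ by (2). Put

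$$Z=W^\top D_vW,\qquad \bar Z=EZ,\qquad \mathcal S=|a|^2(1+|\beta|^2).$$

All error terms below are uniform in $a$ and $\beta$, and $o(1)$ refers to $d\to\infty$ with $\eta$ fixed. Stein's identity and the inequality $4yz\le(y+z)^2$ give

$$\frac{a^\top Ha}{\eta}\ge E\Big[\frac{2b^\top D_ub}{Z}-\frac{\{b^\top(D_u+D_v)W\}^2+\eta(b^\top D_uW)^2}{Z^2}\Big].\tag{10}$$

*The weights.* Define

$$\bar u(t)=u(t)+(1-t)\int_t^\rho\frac{u(s)}{(1-s)^2}\,ds,\qquad \bar v(t)=v(t)+\frac1{1-t}\int_0^tv(s)\,ds.$$

By (4),

$$(1-t)(gx)'=-u-gx,\qquad (1-t)\{g(1-x)\}'=v+g(1-x).$$

Together with $x(0)=1$ and $x(\rho)=0$, this gives $\bar u=u+gx$ and $\bar v=v+g(1-x)$. Substitution yields

$$2\bar u\bar v-(u+v)^2=g^2(1-\vartheta^2)>0.$$

Thus $\bar u$ and $\bar v$ are bounded away from zero, and for some $\delta>0$,

$$(u+v)^2\le2(1-\delta)\,\bar u\bar v\quad\text{on }[0,\rho].\tag{11}$$

*The moments.* The inverse Wishart mean for the leading $j\times j$ block of $S$ gives $\sum_{l\le j}E(T^{-1})_{kl}^2=1/(N-j-1)$ for $j\ge k$. Hence $E(T^{-1})_{kk}^2=1/(N-k-1)$, and $E(T^{-1})_{kj}^2=1/\{(N-j)(N-j-1)\}$ for $j>k$.

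The law of $T$ is invariant under conjugation by diagonal sign matrices, so $E(T^{-1}D_uT^{-\top})$ and $E(T^\top D_vT)$ are diagonal. Put

$$\mathcal A=\sum_k\frac{\bar u(t_k)}{1-t_k}a_k^2,\qquad \mathcal B=\sum_k(1-t_k)\bar v(t_k)\beta_k^2.$$

Riemann sums then give

$$N\,E\,b^\top D_ub=\mathcal A+o(1)|a|^2,\qquad \frac{\bar Z}N=\frac{\operatorname{tr}D_v}N+\mathcal B+\{O(\eta)+o(1)\}|\beta|^2.\tag{12}$$

For small $\eta$, it follows that $\bar Z$ is of order $d(1+|\beta|^2)$.

Let $D$ be a bounded diagonal matrix. Then $T^{-1}DT$ is upper triangular with diagonal $D$. By sign invariance, its off-diagonal entries are centered and uncorrelated. For $i<j$,

$$(T^{-1}DT)_{ij}=\sum_{k<j}(T^{-1})_{ik}(D_k-D_j)T_{kj}.$$

Column $j$ of $T$ is independent of the preceding columns, so this entry has variance at most $4\|D\|^2/m$. The noise $\xi$ contributes $E|Db|^2=O(|a|^2/d)$ to $E(b^\top DW)^2$. Consequently,

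$$E(b^\top DW)^2=\Big(\sum_kD_ka_k\beta_k\Big)^2+O(\mathcal S/d).\tag{13}$$

*The denominator.* The $W_k$ are independent, and

$$\operatorname{Var}(W_k^2)\le C(1+|\beta|^2)(N\beta_k^2+1+|\beta|^2).$$

Hence $\operatorname{Var}(Z/\bar Z)=O(1/d)$. The law of $|W|$ depends on $\beta$ only through $|\beta|$. Taking $\beta=|\beta|e_d$ shows that $|W|^2$ is stochastically larger than $(1+|\beta|^2)\chi^2_{d-1}$.

Since $Z\ge\eta|W|^2$, each fixed moment of $\bar Z/Z$ is bounded for large $d$. Thus $\bar Z/Z\to1$ in $L^4$, uniformly in $\beta$. The variables $\bar Z|b|^2$ and $|b|^2|W|^2$ have $L^2$ norms $O(\mathcal S)$, because $|a|^2/|b|^2\sim\chi^2_{m+2}$. Replacing $Z$ by $\bar Z$ in (10) therefore changes the right side by $o(\mathcal S/\bar Z^2)$.

*Conclusion.* By (11) and the Cauchy–Schwarz inequality,

$$\Big[\sum_k\{u(t_k)+v(t_k)\}a_k\beta_k\Big]^2\le2(1-\delta)\mathcal A\mathcal B.$$

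Combining this with (10), (12) and (13),

$$\frac{\bar Z^2\,a^\top Ha}\eta\ge2\mathcal A\Big(\frac{\operatorname{tr}D_v}N+\delta\mathcal B\Big)-\{O(\eta)+o(1)\}\mathcal S.$$

The first term is at least a positive multiple of $\mathcal S$, with a constant that does not depend on $\eta$. Choose $\eta$ small and then $d$ large. The claim follows from (1).

**Part (II).** By translation, we may take the given $\beta$ to be zero. For a safe estimator, (1) gives $\sup_a\Delta\le m\operatorname{tr}(\Sigma H)$. By Lemma 2, it suffices to show that $\operatorname{tr}H(0,I)$ is exponentially small, uniformly over safe estimators with $h=h(W)$. From now on $\Sigma=I$, and $d$ is large enough that $m\ge d$.

Define

$$Q(\beta)=E(T^{-1}hh^\top T^{-\top}),\qquad H_1(\beta)=H(\beta,I)+Q(\beta).$$

Safety and Minkowski's inequality give $Q\preceq4I/m$. Applying the Cauchy–Schwarz inequality in (1), we obtain

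$$0\preceq Q\preceq H_1\preceq4I/m,\qquad\text{so that}\quad\operatorname{tr}H_1\le4.\tag{14}$$

Let $f(\mu)=Eh(\mu+\xi)$. By (14), this integral converges absolutely for almost every $\mu$. The domain of convergence of a Laplace transform is convex, so $f$ is finite and smooth everywhere. Its Jacobian is $f'(\mu)=E\{h(\mu+\xi)\xi^\top\}$. With $K=-(f'+f'^\top)$,

$$H_1(\beta)=E\{T^{-1}K(T\beta)T^{-\top}\}.$$

Also $\|K(T\beta)\|\le2\|T\|\,E(|T^{-1}h|\,|\xi|\mid T)$. The integrability condition of Lemma 3 therefore follows, for large $m$, from (14) and the Cauchy–Schwarz inequality.

*A differential inequality.* Take $A$ from Proposition 2. Let $\phi_\tau$ be the $N(0,\tau G)$ density, and let $A_\tau(\beta)=\tau^{1-d/2}A(\beta/\sqrt\tau)$. Since $\operatorname{div}A_1=0$,

$$\operatorname{div}A_\tau=\beta\,\{(1-\alpha)\phi_\tau-2\tau\partial_\tau\phi_\tau\}.$$

Put $F(\beta)=E\{T^\top f(T\beta)\}=E(ST^{-1}h)$, and

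$$U(\tau)=-\int\phi_\tau\,\beta^\top F\,d\beta,\qquad q(\tau)=\tau\int\phi_\tau\operatorname{tr}Q\,d\beta.$$

We have $|F|^2\le E(\operatorname{tr}S^2)\operatorname{tr}Q\le Cd^3\operatorname{tr}Q$. Hence $U$ is smooth and $U^2\le Cd^4q$. Also $q\le4\tau$ by (14).

The Jacobian of $\beta\mapsto T^\top f(T\beta)$ is $T^\top f'(T\beta)T$. Lemma 3 and integration by parts in $\beta$ therefore give

$$\int\operatorname{tr}\{(\mathcal DA_\tau)H_1\}\,d\beta=2\int F^\top\operatorname{div}A_\tau\,d\beta=4(\tau U'-\kappa U),\qquad\kappa=\frac{1-\alpha}2.$$

By Proposition 2 and (14), the left side is at least $4q-16\tau e^{-c_1d}$. Lemma 1, with $\delta=4e^{-c_1d}$ and $R=e^{c_1d/2}$, now gives a constant $c_2>0$ such that, for large $d$,

$$\int_0^1q(\tau)\tau^{-1-\kappa}\,d\tau\le e^{-c_2d}.\tag{15}$$

*The gain at zero.* The average of the $N(\mu,I)$ and $N(-\mu,I)$ densities is at least $e^{-|\mu|^2/2}$ times the $N(0,I)$ density. Take $\beta\sim N(0,\tau G)$, and use its symmetry and then Jensen's inequality:

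$$\frac{q(\tau)}\tau\ge E\Big\{\frac{e^{-|T\beta|^2/2}}{\operatorname{tr}S}\Big\}E|h(\xi)|^2\ge\frac{e^{-N\tau\operatorname{tr}G/2}}{Nd}\,E|h(\xi)|^2.$$

Restricting (15) to $\tau\le d^{-2}$ shows that $E|h(\xi)|^2$ is exponentially small. Finally, (1) and $E\operatorname{tr}S^{-1}=d/m\le1$ give

$$\operatorname{tr}H(0,I)\le2\{d\,E|h(\xi)|^2\}^{1/2}.\qquad\square$$

### B.4. Proof of Theorem 3

Put $\ell=d-3/2>2$, $k=\ell+d+1$, and $M(\mu)=\ell\mu\mu^\top+|\mu|^2I$.

Let $\Psi_0\sim\mathcal W_d(k,I)$. Block inversion gives $\Psi_0^{-1}e_1=(1,y^\top)^\top/\chi^2_{\ell+2}$, where $y$ is independent of the denominator, $Ey=0$ and $Eyy^\top=I/(\ell+1)$. By rotation invariance,

$$E(\Psi_0^{-1}\mu\mu^\top\Psi_0^{-1})=C\,M(\mu),\tag{16}$$

and $C$ is finite because $\ell>2$.

Fix $\tau>0$. For $\beta\in\mathbb R^d$ and positive definite $\Psi$, set

$$\Sigma^{-1}=I+\Psi+\beta\beta^\top/\tau,\qquad a=\Psi^{-1}\beta.$$

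We integrate the risk at $(a,\beta,\Sigma)$ against the measure

$$\tau^{-d/2}(\det\Sigma)^{N/2}(\det\Psi)^{\ell/2}\,d\Psi\,d\beta.$$

Put $\mu=T\beta$. The product of this density and the density of $S$ is proportional to

$$\tau^{-d/2}e^{-|\mu|^2/(2\tau)}\;(\det S)^{m/2}e^{-\operatorname{tr}S/2}\;(\det\Psi)^{\ell/2}e^{-\operatorname{tr}(S\Psi)/2}.$$

Given $(S,\beta)$, the matrix $\Psi_0=T\Psi T^\top$ is thus $\mathcal W_d(k,I)$, and $b=\Psi_0^{-1}\mu$. Integrating out $\Psi$ and changing variables from $\beta$ to $\mu$ leaves the factor $(\det S)^{(m-k-1)/2}e^{-\operatorname{tr}S/2}$ for $S$. This is integrable because $m\ge2d-1>k-1$, and we normalize it to a probability density.

Under the resulting law, $S$, $\mu\sim N(0,\tau I)$ and $\xi$ are independent. By Tonelli's theorem and (16), safety implies

$$E\{(\xi+h)^\top M(\mu)(\xi+h)\}\le E\{\xi^\top M(\mu)\xi\}=(\ell+d)d\,\tau,\tag{17}$$

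where $h=h(\mu+\xi,T)$.

Let $q(\tau)=E(h^\top Mh)$ and $U(\tau)=-E(\mu^\top h)$. Then $U^2\le q$, and $q/\tau$ is bounded by (17). Since $E(|\mu|^2\mid W)\ge d\tau/(1+\tau)$, we also have $E|h|^2<\infty$ for every $\tau$. This justifies differentiating $U$ and integrating by parts below.

For the $N(0,\tau I)$ density $\varphi_\tau$,

$$\operatorname{div}(\varphi_\tau M)=\mu\,\{(\ell+2-d)\varphi_\tau-2(\ell+1)\tau\partial_\tau\varphi_\tau\}.$$

The Jacobian of $E(h\mid\mu,S)$ in $\mu$ is $E(h\xi^\top\mid\mu,S)$. Integration by parts therefore gives

$$E(h^\top M\xi)=U/2-2(\ell+1)\tau U'.$$

Thus (17) reads $q\le4(\ell+1)\tau U'-U$. Apply Lemma 1 to $\kappa q$, with $\kappa=1/\{4(\ell+1)\}$ and $\delta=0$, and let $R\to\infty$. We obtain $q(\tau)=0$ for some $\tau$, so $h=0$ almost everywhere.

Hence the Rao–Blackwellization of any safe estimator is $\hat\beta$. Safety then forces its conditional variance given $(S,\hat\beta)$ to vanish. □

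### B.5. Proof of Lemma 1

Let $\chi$ equal one on $[0,R]$, decrease linearly to zero on $[R,2R]$, and vanish afterwards. The integral $\mathcal J=\int\chi^2q\,\tau^{-1-\kappa}d\tau$ is finite.

Multiply the differential inequality by $\chi^2\tau^{-1-\kappa}$ and integrate by parts. There is no boundary term, since $\tau^{-\kappa}U=O(\tau^{1/2-\kappa})$ at zero. This gives

$$\mathcal J\le-2\int\chi\chi'\tau^{-\kappa}U\,d\tau+4\delta R\le\frac{\mathcal J}2+2\Lambda\int\chi'^2\tau^{1-\kappa}d\tau+4\delta R.$$

The last integral is at most $2R^{-\kappa}$. □

### B.6. Proof of Lemma 2

Let $\mathcal K$ be the set of functions $h$ that give safe estimators with the stated bound. Consider it in the Hilbert space with squared norm $E|T^{-1}h|^2$, computed at $(\beta,\Sigma)=(0,I)$.

The set is nonempty, convex and bounded. It is closed by Fatou's lemma, because its constraints are upper bounds on risks and all sampling laws are equivalent. Hence it is weakly compact.

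By (2), the affine maps $h\mapsto h^L$ preserve $\mathcal K$. They are weakly continuous on $\mathcal K$, since continuous test functions of compact support determine the weak topology on a bounded set.

The group $\mathcal G$ is solvable. Applying the Markov–Kakutani theorem successively along its derived series gives a common fixed point. Thus, for each $L$, $h(W,TL)=h(W,T)$ almost everywhere. By Fubini's theorem, $h$ agrees almost everywhere with a function of $W$. □

### B.7. Proof of Lemma 3

Let $\Xi_{ij}=e_{i\wedge j}e_{i\vee j}^\top$. The flow

$$(T,\beta)\mapsto(Te^{t\Xi_{ij}},\,e^{-t\Xi_{ij}}\beta)$$

preserves $T\beta$. Its generator $\mathcal X_{ij}$ satisfies

$$\mathcal X_{ij}T=T\Xi_{ij},\qquad \mathcal X_{ij}T^{-1}=-\Xi_{ij}T^{-1},\qquad \mathcal X_{ij}A=-\beta_{i\vee j}\partial_{i\wedge j}A.$$

The density of $T$ is proportional to $e^{-\operatorname{tr}S/2}\prod_kT_{kk}^{N-k}$, and $\mathcal X_{ij}(\operatorname{tr}S/2)=S_{ij}$. The measure $\prod_kT_{kk}^{N-k}\,dT\,d\beta$ is preserved by the flow when $i\ne j$. When $i=j$, it grows at rate $(N-i)+i-1=N-1$. Hence

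$$\int E(S_{ij}\Phi)\,d\beta=\int E\{\mathcal X_{ij}\Phi+(N-1)1_{i=j}\Phi\}\,d\beta,\tag{18}$$

provided that $\Phi$ is smooth along the flow and that $\Phi$, $S_{ij}\Phi$ and $\mathcal X_{ij}\Phi$ are integrable. The hypothesis on $K$ ensures this below. The factor $K(T\beta)$ is constant along the flow and is never differentiated.

Write $TAT^\top=\sum_{i,j}S_{ij}\,T^{-\top}e_ie_j^\top AT^\top$ and apply (18) to each term. Inside the integral, $TAT^\top$ is replaced by $T^{-\top}BT^\top$, where

$$B=(N-1)A+\sum_{i,j}\big(e_ie_j^\top\mathcal X_{ij}A-\Xi_{ij}^\top e_ie_j^\top A+e_ie_j^\top A\,\Xi_{ij}^\top\big).$$

Reading off the entries shows that $B=\mathcal EA$.

Since $K$ is symmetric, we may replace $T^{-\top}BT^\top$ by its transpose $TB^\top T^{-1}$ and repeat the argument. The right factor is now $T^{-1}$, so the final $\Xi_{ij}^\top$ in the last display becomes $-\Xi_{ij}$. Since

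$$\sum_{i,j}e_ie_j^\top B^\top(\Xi_{ij}+\Xi_{ij}^\top)=B+(\operatorname{tr}B)I,$$

the result is (7). □

### B.8. Proof of Proposition 2

**Step 1: the variance profile.** Let $\vartheta=\log(1-\rho^*)/\log(1-\rho)>1$, and solve

$$(1-t)x'=-\vartheta\{1+r(x)\},\qquad x(0)=1.$$

By (3), $x(\rho)=0$. Put $y=\vartheta\{1+r(x)\}-x$, so that $y>1-x+r(x)\ge1$. With $G(t)=y/(1-t)^2$, we have

$$\int_t^\rho G=\frac x{1-t},\qquad w(t):=(1-t)G+\int_t^\rho G=\frac{x+y}{1-t}=-x'.$$

It follows that, on $[0,\rho]$,

$$(1-t)w-\frac wG\int_t^\rho G-2\int_0^tw=y-\frac{x^2}y-2(1-x)=\frac{(y-1+x)^2-r(x)^2}y>0.$$

Define $G_i=G(\rho i/d)$, $P_i=1/G_i$ and $w_i=(N-1-i)G_i+\sum_{j\ge i}G_j$. The matrix $G$ is $\operatorname{diag}(G_i)$. Fix $\alpha<1$ close enough to one. By Riemann sums, there is $c_3>0$ such that, for large $d$ and all $i$,

$$\alpha(N-i)w_i-P_iw_i\sum_{j\ge i}G_j-(1+\alpha)\sum_{j<i}w_j\ge c_3d^2.\tag{19}$$

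**Step 2: a formula for $\mathcal E$.** Let $\Theta_{ik}$ and $\lambda_i$ be polynomials in $\beta_1^2,\ldots,\beta_d^2$. Write $[\Theta,\lambda]$ for the matrix with entries $\phi\,(\Theta_{ik}\beta_i\beta_k+1_{i=k}\lambda_i)$. Then

$$\|[\Theta,\lambda]\|\le\phi\,\big(|\beta|^2\max|\Theta_{ik}|+\max|\lambda_i|\big).\tag{20}$$

Put $\nabla_i=P_i-2\,\partial/\partial(\beta_i^2)$. The product rule in (6) gives $\mathcal E[\Theta,\lambda]=[\Theta',\lambda']$, where

$$\begin{aligned}\Theta'_{ik}&=(N-1-i)\Theta_{ik}-\sum_{j\le i}\Theta_{jk}+\sum_j\beta_j^2\,\nabla_{i\wedge j}\Theta_{jk}+\nabla_{i\wedge k}\lambda_k+1_{k<i}(\Theta_{ki}-\Theta_{kk}),\\ \lambda'_i&=(N-1-i)\lambda_i+\sum_{j\ge i}\{\lambda_j+(\Theta_{jj}-\Theta_{ji})\beta_j^2\}.\end{aligned}\tag{21}$$

**Step 3: the set $\mathcal T$.** Fix an integer $J$ and a number $\eta\in(0,1)$, both to be chosen later. The implied constants below do not depend on them, and we assume $d\ge\max(J,1/\eta)$.

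Split $\{1,\ldots,d\}$ into $J$ intervals of nearly equal length. For each interval $\mathcal I$, define $z=z^{\mathcal I}$ by the backward recursion

$$(N-1-i)z_i+P_i\sum_{j>i}G_jz_j=d\,1_{i\in\mathcal I}.\tag{22}$$

Since $|z_i|\le C+Cd^{-1}\sum_{j>i}|z_j|$, the $z_i$ are uniformly bounded.

Put $\zeta_j=P_j\beta_j^2-1$. Let $\mathcal T$ be the set on which

$$\Big|\sum_{j\le k}\gamma_j\zeta_j\Big|\le\eta d$$

for every $k$ and each of the bounded sequences $\gamma_j=1$, $G_j$, $w_j/d$, $z_j^{\mathcal I}$ and $G_jz_j^{\mathcal I}$. On $\mathcal T$ we have $|\beta|^2=O(d)$. Under $\phi$, the $\zeta_j$ are independent centered $\chi_1^2$ variables, so Bernstein's inequality shows that $\int_{\mathcal T^c}\phi$ is exponentially small. The estimates in Steps 4 and 5 are on $\mathcal T$.

**Step 4: the main term.** Let $A_0=\phi\,(\beta\beta^\top+\alpha G)$ and

$$s_i=N-1-2i+\sum_jP_{i\wedge j}\beta_j^2.$$

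By (21), $\mathcal EA_0=[\,s_i+\alpha P_{i\wedge k}G_k,\ \alpha w_i\,]$. Applying (21) to the transpose and using (7), we get

$$\mathcal DA_0=[\,s_is_k+\Upsilon_{ik}+O(1),\ \lambda_i\,],$$

where

$$\lambda_i=\alpha(N-i)w_i-s_i\sum_{j\ge i}\beta_j^2-\sum_{j<i}(\alpha w_j+s_j\beta_j^2)+O(d)$$

and

$$\begin{aligned}\Upsilon_{ik}={}&-s_{i\wedge k}-2\sum_jP_{i\wedge j\wedge k}\beta_j^2+\alpha P_{i\wedge k}\{(N-1-i)G_i+w_k\}\\&-\alpha\sum_{j\le i}P_{j\wedge k}G_j+\alpha\sum_jP_{i\wedge j}P_{j\wedge k}G_j\beta_j^2.\end{aligned}$$

The term $s_is_k$ contributes a positive semidefinite matrix. Since $s_i=P_iw_i+O(\eta d)$, the number $\lambda_i$ equals the left side of (19) up to $O(\eta d^2)$.

Consecutive values of $G_i$ and of $P_i$ differ by $O(1/d)$. Hence $\Upsilon_{ik}=O(d)$, and it changes by $O(1)$ when either index changes by one. It is therefore within $O(d/J)$ of an array that is constant on each product of two of our intervals. The corresponding $J\times J$ matrix has norm at most $C_1Jd$, for a constant $C_1$.

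Let $\beta_{\mathcal I}$ be $\beta$ with the entries outside $\mathcal I$ set to zero. By (20),

$$\mathcal DA_0/\phi\succeq\{c_3-O(\eta+1/J)\}\,d^2I-C_1Jd\sum_{\mathcal I}\beta_{\mathcal I}\beta_{\mathcal I}^\top.\tag{23}$$

**Step 5: a divergence-free correction.** We now cancel the last term of (23). For $z=z^{\mathcal I}$, let

$$A_{\mathcal I}=[\,z_iz_k,\ \lambda_i^{\mathcal I}\,],\qquad \lambda_i^{\mathcal I}=-G_iz_i\Big(z_i+\sum_jz_j\zeta_j\Big).$$

The two parts of $A_{\mathcal I}$ contribute $\phi z_i\beta_i(z_i-\sum_jz_j\zeta_j)$ and its negative to $(\operatorname{div}A_{\mathcal I})_i$. Hence $\operatorname{div}A_{\mathcal I}=0$ everywhere.

On $\mathcal T$ we have $\lambda_i^{\mathcal I}=O(\eta d)$, and its derivatives with respect to the $\beta_j^2$ are bounded constants. By (22),

$$\tilde s_i:=(N-1-i)z_i-\sum_{j\le i}z_j+\sum_jP_{i\wedge j}z_j\beta_j^2=d\,1_{i\in\mathcal I}+O(\eta d).$$

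Formula (21) gives

$$\mathcal EA_{\mathcal I}=[\,\tilde s_iz_k+O(\eta d),\ O(\eta d^2)\,].$$

The derivatives of these two components with respect to the $\beta_j^2$ are $O(1)$ and $O(d)$, respectively. A second use of (21), together with (7), gives

$$\mathcal DA_{\mathcal I}=[\,\tilde s_i\tilde s_k+O(\eta d^2),\ O(\eta d^3)\,].$$

By (20), in operator norm,

$$\mathcal DA_{\mathcal I}/\phi=d^2\beta_{\mathcal I}\beta_{\mathcal I}^\top+O(\eta d^3).\tag{24}$$

**Step 6: conclusion.** Take $A_1=(C_1J/d)\sum_{\mathcal I}A_{\mathcal I}$ and $A=A_0+A_1$. By (23) and (24), on $\mathcal T$,

$$\mathcal DA/\phi\succeq\{c_3-O(1/J+J^2\eta)\}\,d^2I.$$

Choose $J$ large and then $\eta$ small. The right side exceeds $4I$ for large $d$.

On all of $\mathbb R^d$, formulas (20) and (21) bound $\|\mathcal DA\|/\phi$ by a fixed polynomial in $d$ and $|\beta|^2$. The bound on the integral over $\mathcal T^c$ follows from Step 3 and the Cauchy–Schwarz inequality. □
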